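\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,booktabs,xcolor,hyperref}
\usepackage[framemethod=TikZ]{mdframed}
\definecolor{light-gray}{gray}{0.95}
\mdfsetup{skipabove=8pt,skipbelow=5pt,roundcorner=4pt,backgroundcolor=light-gray}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{How Many Negative Eigenvalues Does a Node Embedding Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive semidefinite factorizations of sparse networks can require nearly linear dimension (Seshadhri et al., PNAS 2020). Without semidefiniteness, every bounded-degree graph has an exact factorization of constant dimension (Chanpuriya et al., NeurIPS 2020). Many widely used models, including latent distance models, hyperbolic embeddings and dot products with node biases, lie between these extremes: their score matrices have one negative eigenvalue.

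We determine, up to a constant factor, how many negative eigenvalues a sparse random graph needs for constant dimension. The answer is its \emph{chromatic number}. For a large fixed average degree $d$, the exact embedding dimension is $\Theta(n)$ with no negative eigenvalue and $\Theta(\log n)$ with one. It remains $\Theta(\log n)$ until their number reaches $\Theta(d/\log d)$, and then it is independent of $n$. The lower bound extends to every sparse network containing such a graph and to preferential attachment graphs. We also prove a sharp law for inexact embeddings. In sublogarithmic dimension, with $q$ negative eigenvalues, the largest recoverable fraction of the edges tends to $1-1/q$ as $d$ grows, even if $n^{1.99}$ false edges are allowed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A node embedding describes a network by giving each node a short vector and scoring each pair of nodes with a simple function of their vectors. How short the vectors can be depends on the function. Seshadhri, Sharma, Stolman and Goel \cite{SSSG} proved that with the dot product, sparse networks with many triangles need dimension nearly linear in the number of nodes $n$. Chanpuriya, Musco, Sotiropoulos and Tsourakakis \cite{CMST} identified the cause: a matrix of dot products is positive semidefinite (PSD). With unrestricted low-rank score matrices, every graph of maximum degree $\Delta$ is represented exactly in dimension $2\Delta+1$.

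How far from PSD does the score matrix have to be? Every symmetric matrix can be written as
\begin{equation}\label{eq:model}
M_{ij}=\ip{u_i}{u_j}-\ip{v_i}{v_j},\qquad u_i\in\R^p,\quad v_i\in\R^q,
\end{equation}
where $p$ and $q$ count its positive and negative eigenvalues. We call $p+q$ the \emph{dimension} of such an embedding and $q$ its \emph{index}. The model of \cite{SSSG} has index zero, and that of \cite{CMST} does not restrict the index. Each of the following familiar scores has index at most one:
\begin{equation}\label{eq:one}
\ip{x_i}{x_j}-t,\qquad \ip{x_i}{x_j}+b_i+b_j,\qquad b_i+b_j-\norm{x_i-x_j}^2,\qquad \cosh r-\cosh \operatorname{dist}_{\mathbb H}(x_i,x_j).
\end{equation}
They describe thresholded dot products, dot products with node biases, latent distance models and hyperbolic embeddings. The triangle-rich example of \cite{CMST} also has index one. One might therefore expect a few negative eigenvalues to give the full power of unrestricted factorization. We show that they do not.

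\begin{mdframed}
\begin{result}\label{r1}\normalfont
A sparse random graph has an exact embedding of constant dimension once the index reaches its chromatic number. If the index is smaller by a large constant factor, logarithmic dimension is necessary.
\end{result}
\end{mdframed}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Index $q$ & Example & Exact embedding dimension\\
\midrule
$q=0$ & PSD factorization & $\Theta(n)$\\
$1\le q\le c\,d/\log d$ & the models in \eqref{eq:one} & $\Theta(\log n)$\\
$q\ge d/\log d$ & unrestricted factorization & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{The three regimes for $G(n,d/n)$, with $d$ a large constant and $n\to\infty$. Here $c>0$ is absolute. Theorem~\ref{thm:main} gives bounds on the dependence on $d$.}
\label{tab:intro}
\end{table}

Table~\ref{tab:intro} shows the resulting picture. The link with coloring becomes exact when we ask only for most of the edges. A partition into $q$ classes can always separate a $1-1/q$ fraction of the edges, and on a random graph of large degree it can do little better. Negative eigenvalues obey the same law.

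\begin{mdframed}
\begin{result}\label{r2}\normalfont
On random graphs of large degree and on strong expanders, embeddings of index $q$ and dimension $o(\log n)$ that predict a sparse graph can recover a $1-1/q$ fraction of the edges, and asymptotically no more. In particular, the models in \eqref{eq:one} recover a vanishing fraction.
\end{result}
\end{mdframed}

Our lower bounds assume nothing about norms, margins or numerical precision. They also tolerate false edges, so they survive when other structure, such as triangles or hubs, is added to the graph.

\begin{mdframed}
\begin{result}\label{r3}\normalfont
The lower bound in Result~\ref{r1} holds for every sparse network that contains the random graph as a subgraph. A corresponding bound holds for preferential attachment graphs.
\end{result}
\end{mdframed}

The main difficulty is that an indefinite embedding has no natural scale. The exact embeddings of \cite{CMST} use scores of very different magnitudes, which defeats a direct use of expansion or concentration. We first use the symmetries of the form \eqref{eq:model} to move any embedding into a balanced position. There all scores lie in $[-1,1]$, and in low dimension their mean square is $\Omega(1/q)$. A sampling inequality then shows that fitting a random graph forces the mean square down to $O(\log d/d)$. The single logarithm in this inequality is what makes the threshold match the chromatic number.

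\section{Related Work}\label{sec:related}

\noindent\textbf{Indefinite embeddings.}
Scores of the form \eqref{eq:model} appear in generalized random dot product graphs \cite{RCTP}, in attract--repel embeddings \cite{PB}, and in the community model of \cite{CRR}. In the last of these, $q$ is the number of heterophilous communities. Our results show that this number must be large even for a graph that was generated with no communities of any kind.

\paragraph{Lower bounds for geometric representations.}
The closest lower bounds concern particular models. Reiterman, R\"odl and \v{S}i\v{n}ajov\'a \cite{RRS} found cubic graphs that need dimension $\Omega(\log n/\log\log n)$ under thresholded dot products. When edges are defined by a single Euclidean distance threshold, expanders need dimension $\Omega(\log n)$ by the Poincar\'e inequality. Altschuler and Tikhomirov \cite{AT} extended this to every normed space for random regular graphs. Snoeck, Bergam and Verma \cite{SBV} proved an $\Omega(\log n/\log\log n)$ bound on the doubling dimension of general metric representations of these graphs. In the other direction, Euclidean dimension $O(\Delta^2\log n)$ always suffices \cite{FM}.

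The metric arguments use the triangle inequality, which an indefinite form does not provide. The classical bounds that do apply to indefinite forms are bounds on sign-rank \cite{AFR,For}, and these cannot grow with $n$ at bounded degree. We know of no earlier lower bound for bounded-degree graphs that grows with $n$ and covers all embeddings of index two.

\paragraph{Exact low-rank representations \cite{CMST}.}
The \emph{sign-rank} of a graph is the least rank of a matrix that is positive where the adjacency matrix is $1$ and negative where it is $0$. Our starting point is the following theorem, which rests on the interpolation method of Alon, Frankl and R\"odl \cite{AFR}.

\begin{theorem}[\cite{AFR,CMST}]\label{thm:old}
A graph of maximum degree $\Delta$ has sign-rank at most $2\Delta+1$.
\end{theorem}

Chanpuriya et al.\ \cite{CRR} extended this to graphs with hubs. Suppose that the nodes are $1,\dots,n$ and that the edges can be oriented with out-degrees at most $a$. Put $f_i(t)=\prod_{i\to l}(t-l)^2$. Then $\frac12-f_i(j)f_j(i)$ has the correct signs, so
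\begin{equation}\label{eq:arb}
\text{the sign-rank is at most }(2a+1)^2+1 .
\end{equation}

These results give each node two vectors, the rows of $X$ and $Y$ in a factorization $XY^T$. The matrix
\begin{equation}\label{eq:sym}
XY^T+YX^T=\tfrac12(X+Y)(X+Y)^T-\tfrac12(X-Y)(X-Y)^T
\end{equation}
has the same signs and has index at most $\rank(X-Y)$. Thus Result~\ref{r1} also constrains the two-vector model: a sign-correct factorization of $G(n,d/n)$ of rank $o(\log n)$ must have $\rank(X-Y)=\Omega(d/\log d)$.

\section{Theoretical Results}\label{sec:theory}

An embedding \eqref{eq:model} \emph{predicts} a pair of distinct nodes $i,j$ if $M_{ij}\ge0$. The diagonal of $M$ is unconstrained. An edge that is not predicted is \emph{missed}. The embedding is \emph{exact} for $G=(V,E)$ if the predicted pairs are precisely the edges. Let $k_q(G)$ be the least dimension of an exact embedding of index at most $q$. Using a nonzero threshold, or the truncation $\max(0,\min(1,x))$ of \cite{SSSG,CMST}, changes the index and the dimension by at most one.

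Logarithms are natural, and ``with high probability'' refers to $n\to\infty$ with the other parameters fixed.

\begin{theorem}[Three Regimes]\label{thm:main}
There are absolute constants $c,C,d_0>0$ such that for every $d\ge d_0$, the graph $G\sim G(n,d/n)$ satisfies the following with high probability.
\begin{enumerate}
\item[(a)] $\frac{\log d}{d}\,n-1\le k_0(G)\le n$.
\item[(b)] If $1\le q\le c\,d/\log d$ and $R=d/(q\log d)$, then
\[
c\,\frac{R}{\log R}\,\log n\ \le\ k_q(G)\ \le\ Cd\log n .
\]
\item[(c)] If $q\ge d/\log d$, then $k_q(G)\le Cd^3$.
\end{enumerate}
\end{theorem}

The chromatic number of $G$ is $(1+o_d(1))\,d/(2\log d)$ with high probability \cite{Luc}, so the transition from (b) to (c) occurs within a constant factor of it. For $q=1$, the bounds in (b) differ by a factor $O(\log^2d)$. The substance of the theorem is the lower bound in (b). We first explain why colors are sufficient, and defer the routine parts to Appendix~\ref{app}.

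\begin{lemma}[One Negative Eigenvalue per Color]\label{lem:color}
A $q$-colorable graph of sign-rank $r$ has an exact embedding of index $q$ and dimension $q(r+1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:sym} there are $x_i,y_i\in\R^r$ such that $\ip{x_i}{x_j}-\ip{y_i}{y_j}$ has the correct signs. Let $h$ be a proper $q$-coloring. Take $s_1,\dots,s_q\in\R^{q-1}$ with pairwise inner products $-1$, the vertices of a regular simplex. Set
\[
u_i=(x_i,\ y_i\otimes s_{h(i)})\in\R^{qr},\qquad v_i=L\,e_{h(i)}\in\R^q .
\]
Nodes of different colors keep the score $\ip{x_i}{x_j}-\ip{y_i}{y_j}$. Nodes of the same color are non-adjacent, and their score is negative when $L$ is large.
\end{proof}

\paragraph{Balancing an Embedding.}
Call an embedding \emph{balanced} if
\[
\norm{u_i}^2+\norm{v_i}^2=1\ \text{ for every } i,\qquad\text{and}\qquad \sum_i u_iv_i^T=0 .
\]
The next lemma is an analogue of Forster's isotropic position \cite{For} in which the change of basis must preserve the form \eqref{eq:model}. Its proof is a norm minimization of Kempf--Ness type \cite{KN}.

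\begin{lemma}[Balancing]\label{lem:balance}
Consider an embedding of $s\ge2(p+q+1)$ nodes with $u_i\in\R^p$ and $v_i\in\R^q$. There is a balanced embedding with $u_i\in\R^{p+1}$ and $v_i\in\R^q$ that predicts the same pairs.
\end{lemma}
\begin{proof}
Append the same small positive coordinate to every $u_i$. The predictions do not change, and all off-diagonal scores become nonzero. Put $k=p+q+1$ and $z_i=(u_i,v_i)\in\R^k$. After a small perturbation, we may assume that any $k$ of the $z_i$ are linearly independent.

Let $Q=\operatorname{diag}(I_{p+1},-I_q)$, and let $\mathcal O$ be the closed group of matrices $g$ with $g^TQg=Q$. Applying $g\in\mathcal O$ to all $z_i$ preserves the scores. We claim that
\[
F(g)=\sum_i\log\norm{gz_i}
\]
attains its minimum on $\mathcal O$.

For a unit vector $w$, the $k$th smallest of the numbers $|\ip{w}{z_i}|$ is positive and continuous in $w$. It is therefore at least some $\kappa>0$ independent of $w$. Taking $w$ to be a top right singular vector of $g$, we get $\norm{gz_i}\ge\kappa\norm g$ for $s-k+1$ of the indices. Since $g^{-1}=Qg^TQ$, we have $\norm{g^{-1}}=\norm g$. So the other $k-1$ indices satisfy $\norm{gz_i}\ge\norm{z_i}/\norm g$. Hence
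\[
F(g)\ge(s-2k+2)\log\norm g-\text{const}.
\]
The sublevel sets of $F$ are thus compact, which proves the claim.

Replace each $z_i$ by $gz_i$ for a minimizer $g$. For every $(p+1)\times q$ matrix $B$, the curve
\[
t\mapsto\exp\left(t\begin{pmatrix}0&B\\B^T&0\end{pmatrix}\right)
\]
lies in $\mathcal O$. The derivative of $F$ along it at $t=0$ is $2\sum_i u_i^TBv_i/\norm{z_i}^2$, and this must vanish. As $B$ is arbitrary, $\sum_i u_iv_i^T/\norm{z_i}^2=0$. Dividing each $z_i$ by its norm gives a balanced embedding and changes no sign.
\end{proof}

From now on we write $N=-M$, so that unpredicted pairs have $N_{ij}>0$. Let $\mathcal B$ be the set of matrices with entries $\ip{x_i}{y_j}$ for vectors of norm at most one, in any dimension. This is the unit ball of the max-norm. A balanced embedding has $N\in\mathcal B$, as we see by taking $x_i=(u_i,v_i)$ and $y_j=(-u_j,v_j)$. In particular $|N_{ij}|\le1$, and so
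\begin{equation}\label{eq:square}
N_{ij}^2\le N_{ij}\quad\text{for every unpredicted pair } i\ne j .
\end{equation}
For a nonempty set $S$ of nodes, let $\tau(S)$ be the average of $\norm{v_i}^2$ over $S$. Let $\theta(S)$ be the fraction of ordered pairs in $S\times S$ that are equal or predicted.

\begin{lemma}\label{lem:mass}
For a balanced embedding with $u_i\in\R^p$, $v_i\in\R^q$ and $q\ge1$, every nonempty $S$ satisfies the following.
\begin{enumerate}
\item[(i)] $\sum_{i\in S}\sum_{j}N_{ij}^2\ge\tau(S)^2|S|^2/q$, where $j$ ranges over all nodes.
\item[(ii)] If $\tau(S)\le1/6$, then $\R^p$ contains at least $1/(4\theta(S))$ unit vectors with pairwise inner products at most $3\tau(S)$.
\item[(iii)] If $3^p<1/(4\theta(S))$, then $\tau(S)>1/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The cross term $\sum_j\ip{u_i}{u_j}\ip{v_j}{v_i}$ vanishes by balance. Hence the double sum is at least
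\[
\sum_{i,j\in S}\ip{v_i}{v_j}^2=\Big\|\sum_{i\in S}v_iv_i^T\Big\|_F^2\ge\frac1q\Big(\sum_{i\in S}\norm{v_i}^2\Big)^2 .
\]

(ii) Write $\tau=\tau(S)$. The set $T=\{i\in S:\norm{v_i}^2\le2\tau\}$ contains at least half of $S$. Suppose it spans $e$ predicted pairs. By Tur\'an's theorem it has a subset of size at least $|T|^2/(|T|+2e)\ge1/(4\theta(S))$ with no predicted pair. Distinct nodes in this subset satisfy $\ip{u_i}{u_j}<\ip{v_i}{v_j}\le2\tau$, and each has $\norm{u_i}^2\ge2/3$. Normalize these $u_i$.

(iii) Unit vectors with pairwise inner products at most $1/2$ are the centers of disjoint open balls of radius $1/2$ inside a ball of radius $3/2$. There are at most $3^p$ of them, so the claim follows from (ii).
\end{proof}

\paragraph{A Sampling Inequality.}
We next show that the edges of a random graph control every matrix in $\mathcal B$, including matrices chosen after seeing the graph. Write $\psi(t)=\max(t,0)$, and identify each pair of nodes with $e=(i,j)$, $i<j$.

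\begin{theorem}[Sampling]\label{thm:sample}
There is an absolute constant $C_0$ such that for every $d\ge2$, with high probability the edge set $E$ of $G(n,d/n)$ satisfies
\[
\frac dn\sum_{i<j}\psi(N_{ij})^2\ \le\ 16\sum_{e\in E}\psi(N_e)^2+C_0\,n\log d\qquad\text{for all }N\in\mathcal B .
\]
\end{theorem}

The last term has the right order, as is shown by the indicator matrix of having the same color in an optimal coloring. Foygel and Srebro \cite{FS} obtained bounds of this type with a cubed logarithm. We use sample compression \cite{LW} with the log-determinant potential that Christiano \cite{Chr} used for online learning. A single potential pays for the approximation errors at all scales together, so only one logarithm appears.

\begin{lemma}\label{lem:half}
Let $D\ge2$ be an integer and let $\Gamma$ be a set of at most $Dn$ pairs. Let $E$ contain each element of $\Gamma$ independently with probability at least $1/2$. Put $b=\lceil2\log(2e^2D^2)\rceil$. With probability at least $1-2e^{-n}$,
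\[
\sum_{e\in\Gamma}\psi(N_e)^2\le8\sum_{e\in E}\psi(N_e)^2+804\,bn\qquad\text{for all }N\in\mathcal B .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the potential.} Let $\mathcal K$ be the compact convex set of PSD $2n\times2n$ matrices with diagonal entries at most one. For $e=(i,j)$ write $Z_e=Z_{i,n+j}$. The function $\Phi(Z)=-\log\det(I+Z)$ takes values in $[-2n\log2,0]$ on $\mathcal K$.

Put $P=I+Z$. The second derivative of $\Phi$ in a symmetric direction $H$ is $\norm{P^{-1/2}HP^{-1/2}}_F^2$. The columns of $P^{1/2}$ have norm at most $\sqrt2$, so every entry of $H$ is at most $2\norm{P^{-1/2}HP^{-1/2}}_F$ in absolute value. Consequently, if $Z$ minimizes $\Phi$ on a convex subset of $\mathcal K$ that contains $Z'$, then
\begin{equation}\label{eq:convex}
\Phi(Z')-\Phi(Z)\ge\tfrac18(Z'_e-Z_e)^2\qquad\text{for every }e .
\end{equation}

\emph{Step 2: a union bound.} Cover $[-1,1]$ by $2D$ closed intervals of length $1/D$. A \emph{hint} is a constraint that $Z_e$ lies in a given one of these intervals, for a given $e\in\Gamma$. There are at most $2D^2n$ hints. For a set $S$ of hints that can be satisfied in $\mathcal K$, let $Z^S$ be the unique minimizer of $\Phi$ subject to them. For $m\ge n$, the number of sets of at most $m$ hints is at most
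\[
(2D^2)^m\Big(1+\frac1{2D^2}\Big)^{2D^2n}\le(2eD^2)^m .
\]

Call an integer $m$ \emph{relevant} if $n\le m\le|\Gamma|/(4b)$. For relevant $m$ and satisfiable $S$ with $|S|\le m$, let $T(S,m)$ consist of the $4bm$ pairs $e\in\Gamma$ with the largest values $\psi(Z^S_e)$. Ties are broken by a fixed order, so this set does not depend on $E$. By Hoeffding's inequality, it contains fewer than $bm$ elements of $E$ with probability at most $e^{-bm/2}\le(2e^2D^2)^{-m}$. So with probability at least $1-\sum_{m\ge n}e^{-m}\ge1-2e^{-n}$,
\begin{equation}\label{eq:hit}
|T(S,m)\cap E|\ge bm\qquad\text{for all such }S\text{ and }m .
\end{equation}
Assume \eqref{eq:hit} from now on.

\emph{Step 3: compression.} Fix $N\in\mathcal B$. The Gram matrix $Z^*$ of $x_1,\dots,x_n,y_1,\dots,y_n$ lies in $\mathcal K$ and has $Z^*_e=N_e$. Start with $S_0=\emptyset$ and define
\[
t_m=\max_{e\in\Gamma}|Z^{S_m}_e-N_e| .
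\]
Form $S_{m+1}$ by adding to $S_m$ a hint at a maximizing pair $e$, with an interval containing $N_e$. All these hints are satisfied by $Z^*$. The matrix $Z^{S_{m+1}}$ satisfies $S_m$ and differs from $Z^{S_m}$ at $e$ by at least $t_m-1/D$. Summing \eqref{eq:convex} over $m$ gives $\sum_m\psi(t_m-1/D)^2\le16n\log2\le12n$. There are at most $Dn$ relevant integers, so
\begin{equation}\label{eq:budget}
\sum_{m\text{ relevant}}t_m^2\le24n+2Dn/D^2\le25n .
\end{equation}

\emph{Step 4: comparing sorted values.} Let $\alpha_1\ge\alpha_2\ge\cdots$ list the values $\psi(N_e)$ on $\Gamma$, and let $\beta_1\ge\beta_2\ge\cdots$ list those on $E$. Fix a relevant $m$. At least $4bm$ pairs have $\psi(Z_e^{S_m})\ge\alpha_{4bm}-t_m$, so all pairs in $T(S_m,m)$ do. Each of them therefore has $\psi(N_e)\ge\alpha_{4bm}-2t_m$. By \eqref{eq:hit},
\[
\alpha_{4bm}\le\beta_{bm}+2t_m .
\]
Group the $\alpha_l$ into blocks of length $4b$, and bound the first $4bn$ of them by one. With $m$ ranging over the relevant integers,
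\[
\sum_l\alpha_l^2\le4bn+4b\sum_m\alpha_{4bm}^2\le4bn+8b\sum_m\beta_{bm}^2+32b\sum_mt_m^2 .
\]
Since $b\sum_m\beta_{bm}^2\le\sum_l\beta_l^2$, the lemma follows from \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $D=\lceil2d\rceil$, let $b=O(\log d)$ be as in Lemma~\ref{lem:half}, and put $W(N)=\frac dn\sum_{i<j}\psi(N_{ij})^2$. Call $E$ \emph{bad} if some $N\in\mathcal B$ has
\[
W(N)>16\sum_{e\in E}\psi(N_e)^2+1608\,bn .
\]
Let $E'$ be an independent copy of $E$, and put $\Gamma=E\cup E'$. With high probability $|\Gamma|\le Dn$. Given $\Gamma$, its elements lie in $E$ independently with probability $1/(2-d/n)\ge1/2$. So the conclusion of Lemma~\ref{lem:half} holds with high probability.

Now fix a bad $E$ and a witness $N$. The sum $\sum_{e\in E'}\psi(N_e)^2$ has mean $W(N)\ge8$ and variance at most $W(N)$. By Chebyshev's inequality it is at least $W(N)/2$ with probability at least $1/2$. In that case the conclusion of Lemma~\ref{lem:half} fails. Thus $E$ is bad with probability $o(1)$.
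\end{proof}

\paragraph{Lower Bounds Below the Threshold.}
Let $G\sim G(n,d/n)$ satisfy the conclusion of Theorem~\ref{thm:sample}. Consider a balanced embedding of index $q\ge1$ that misses $\mu$ edges, and write $\tau=\tau(V)$ and $\theta=\theta(V)$. Every predicted edge has $\psi(N_e)=0$, so $\sum_{e\in E}\psi(N_e)^2\le\mu$. Every unpredicted pair has $N_e=\psi(N_e)$. Lemma~\ref{lem:mass}(i) now gives
\begin{equation}\label{eq:key}
\frac{\tau^2}{q}\ \le\ \frac1{n^2}\sum_{i,j}N_{ij}^2\ \le\ \theta+\frac2{n^2}\sum_{i<j}\psi(N_{ij})^2\ \le\ \theta+C_1\Big(\frac{\mu}{dn}+\frac{\log d}{d}\Big),
\end{equation}
where $C_1=\max(32,2C_0)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Take an exact embedding of dimension $k$ and index at most $q$. We may assume $k\le n/4$. Pad the $v_i$ with zeros so that they lie in $\R^q$, and apply Lemma~\ref{lem:balance}. We have $\mu=0$ and, with high probability, $\theta\le2d/n$. For large $n$, \eqref{eq:key} gives $\tau^2\le2C_1/R$.

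Put $t=3\sqrt{2C_1/R}$. Since $R\ge1/c$, we have $t\le1/2$ if $c$ is small enough. By Lemma~\ref{lem:mass}(ii), $\R^{k+1}$ contains at least $n/(8d)$ unit vectors with pairwise inner products at most $t$. In particular $k\to\infty$.

The Kabatiansky--Levenshtein bound \cite{KL} implies the following. For fixed $0<t\le1/2$ and all large $m$, a set of unit vectors in $\R^m$ with pairwise inner products at most $t$ has size at most $\exp(C_2\,m\,t^2\log(1/t))$, where $C_2$ is absolute. Here $t^2\log(1/t)=O(\log R/R)$, so $k=\Omega\big(\frac R{\log R}\log n\big)$.
\end{proof}

The argument does not need exactness. For $0<\gamma<1$, call an embedding \emph{$\gamma$-sparse} if it predicts at most $n^{2-\gamma}$ pairs. Some such condition is needed, since an embedding that predicts every pair misses nothing.

\begin{theorem}[Inexact Embeddings]\label{thm:robust}
There is an absolute constant $c_1>0$ such that for all $d\ge2$ and $0<\gamma<1$, the following holds with high probability for $G\sim G(n,d/n)$. Every $\gamma$-sparse embedding of index $1\le q\le c_1d/\log d$ and dimension at most $\frac\gamma2\log n$ misses at least $c_1dn/q$ edges of $G$.
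\end{theorem}
\begin{proof}
Balance the embedding. Since $q\ge1$, the new $u_i$ have $p\le\frac\gamma2\log n$ coordinates. Thus $3^p\le n^{0.55\gamma}$, while $\theta\le3n^{-\gamma}$. For large $n$, Lemma~\ref{lem:mass}(iii) gives $\tau>1/6$. Take $c_1=1/(100C_1)$. Then \eqref{eq:key} yields
\[
C_1\frac{\mu}{dn}\ge\frac1{36q}-\frac1{100q}-o(1)\ge\frac1{100q}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:networks}
There is an absolute constant $c>0$ such that for all sufficiently large $d$ and $m$, the following hold with high probability.
\begin{enumerate}
\item[(i)] Let $G\sim G(n,d/n)$. Every graph $G'\supseteq G$ on the same nodes with at most $n^{3/2}$ edges has $k_q(G')\ge\frac15\log n$ for all $q\le c\,d/\log d$.
\item[(ii)] The preferential attachment graph \cite{BRST} with $m$ edges per new node, with loops and repeated edges removed, has $k_q\ge\frac15\log n$ for $q\le c\,m/\log m$. It has $k_q=O(m^3)$ for $q\ge m+1$.
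\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app}. Part (i) applies to every sparse edge-independent model whose edge probabilities are all at least $d/n$. It also applies to a union of bounded-size cliques with $G(n,d/n)$ added. The cliques alone embed with index one in dimension three \cite{CMST}. So once a negative eigenvalue is allowed, it is the random ties in this network that force the dimension to grow.

\paragraph{A Tur\'an Law for Recovered Edges.}
Theorem~\ref{thm:robust} shows that an $\Omega(1/q)$ fraction of the edges must be missed. We now find the exact constant in the limit of large degree. Let $G$ be a graph with at least one edge, and put $\rho=2|E|/n^2$. Call $G$ \emph{$\eta$-uniform} if
\[
e_G(S,T)\le(1+\eta)\rho|S||T|\qquad\text{for all disjoint }S,T\text{ of size at least }\eta n .
\]
For $d$ large in terms of $\eta$, Chernoff's bound and a union bound show that $G(n,d/n)$ is $\eta$-uniform with high probability. By the expander mixing lemma, so is every $d$-regular graph whose nontrivial eigenvalues have absolute value at most $\eta^2d$.

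\begin{theorem}[Tur\'an Law]\label{thm:turan}
For every $q\ge1$ and $0<\varepsilon<1$ there is $\eta>0$ with the following property. Let $0<\gamma<1$, let $n$ be sufficiently large, and let $G$ be an $\eta$-uniform graph on $n$ nodes. Every $\gamma$-sparse embedding of index $q$ and dimension at most $\frac\gamma2\log n$ predicts at most
\[
\Big(1-\frac1q+\varepsilon\Big)|E|
\]
edges of $G$. Conversely, every graph of degeneracy $a\ge1$ has an embedding of index $q$ and dimension $O(qa^2)$ that predicts at least $(1-1/q)|E|$ edges and no other pairs.
\end{theorem}

We use the sparse regularity lemma of Kohayakawa and R\"odl \cite{Koh}. For a graph $H$, write $d_H(S,T)=e_H(S,T)/(\rho|S||T|)$. The lemma says that for every $\delta>0$ there are $K$ and $\eta_0>0$, independent of $\rho$, for which the following holds when $n$ is large. Suppose $d_H(S,T)\le2$ for all disjoint sets of size at least $\eta_0n$. Then there is a partition $V_0,V_1,\dots,V_m$ with
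\[
1/\delta\le m\le K,\qquad |V_0|\le\delta n,\qquad |V_1|=\dots=|V_m|=\ell,
\]
in which all but $\delta m^2$ pairs $(V_a,V_b)$ with $1\le a<b$ are \emph{regular}. Regularity means that $|d_H(S,T)-d_H(V_a,V_b)|\le\delta$ for all $S\subseteq V_a$ and $T\subseteq V_b$ of size at least $\delta\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
For the converse, a random partition shows that some $q$-colorable subgraph has at least $(1-1/q)|E|$ edges. Embed that subgraph exactly, using \eqref{eq:arb} and Lemma~\ref{lem:color}.

For the main assertion, let $H$ be the graph of predicted edges of $G$, and suppose that it has more than $(1-1/q+\varepsilon)|E|$ edges. Put $\delta=\varepsilon/(6400q^2)$ and $\eta=\min(\eta_0,\delta/(2K))$. Apply the regularity lemma to $H$. Then $\ell\ge n/(2K)$, so $\delta\ell\ge\eta n$.

\emph{Step 1: finding $q+1$ parts.} A set $S$ of size at least $3\eta n$ spans at most $\rho|S|^2$ edges, because some bisection of $S$ cuts at least half of them. So at most $\delta\rho n^2$ edges lie inside the parts $V_1,\dots,V_m$. Enlarging $V_0$ to size $\lceil\delta n\rceil$ shows that at most $5\delta\rho n^2$ edges meet it. The irregular pairs carry at most $2\delta\rho n^2$ edges. These three groups total at most $16\delta|E|$.

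Pairs with $d_H(V_a,V_b)<\varepsilon/2$ carry at most $\frac\varepsilon2|E|$ edges of $H$. Each remaining pair carries at most $(1+\eta)\cdot2|E|/m^2$. Since $16\delta+\eta<\varepsilon/2$, there are more than $(1-1/q)m^2/2$ remaining pairs. By Tur\'an's theorem there are $q+1$ parts, say $V_1,\dots,V_{q+1}$, all of whose pairs are regular with $d_H\ge\varepsilon/2$.

Restrict the embedding to the union of these parts, and \emph{then} balance it. Let $B$ be the $(q+1)\times(q+1)$ matrix in which $B_{ab}$ is the average of $N_{ij}$ over $V_a\times V_b$. We will show that $B$ is positive definite. Only an $O(n^{-\gamma})$ fraction of the pairs in any block are equal or predicted. So \eqref{eq:square} gives
\begin{equation}\label{eq:block}
0\le\frac1{\ell^2}\sum_{i\in V_a,\,j\in V_b}N_{ij}^2\le B_{ab}+o(1)\qquad\text{for all }a,b .
\end{equation}

\emph{Step 2: the off-diagonal entries are small.} Fix $a\ne b$ and put $\beta=d_H(V_a,V_b)$. On $V_a\times V_b$ define
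\[
L_{ij}=1-\frac{\mathbf 1[ij\in H]}{\beta\rho}.
\]
The sum of $L$ over any rectangle $S\times T$ has absolute value at most $8\delta\ell^2/\varepsilon$. If both sides have size at least $\delta\ell$, this follows from regularity. Otherwise $|S||T|\le\delta\ell^2$, and enlarging any small side to size $\lceil\delta\ell\rceil$ shows that $e_H(S,T)\le4\delta\rho\ell^2$, which gives the same bound.

Hence $|\sum L_{ij}\sigma_i\sigma'_j|\le32\delta\ell^2/\varepsilon$ for all signs $\sigma_i,\sigma'_j$. By Grothendieck's inequality (see \cite{AN}), replacing the products of signs by a matrix in $\mathcal B$ increases this maximum by a factor less than two. Since $N_{ij}\le0$ on $H$,
\[
B_{ab}\le\frac1{\ell^2}\sum_{i\in V_a,\,j\in V_b}L_{ij}N_{ij}\le\frac{64\delta}\varepsilon=\frac1{100q^2}.
\]
By \eqref{eq:block}, we also have $B_{ab}\ge-o(1)$.

\emph{Step 3: the diagonal entries are large.} We have $\theta(V_a)=O(n^{-\gamma})$ and $3^p\le n^{0.55\gamma}$, so $\tau(V_a)>1/6$ by Lemma~\ref{lem:mass}(iii). Lemma~\ref{lem:mass}(i) and \eqref{eq:block} give $\sum_bB_{ab}\ge1/(36q)-o(1)$. Therefore
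\[
B_{aa}-\sum_{b\ne a}|B_{ab}|\ge\frac1{36q}-\frac2{100q}-o(1)>0 .
\]
Thus $B$ is symmetric and strictly diagonally dominant with positive diagonal, so it is positive definite.

On the other hand, $B_{ab}=\ip{\bar v_a}{\bar v_b}-\ip{\bar u_a}{\bar u_b}$, where bars denote averages over the parts. The $q+1$ vectors $\bar v_a\in\R^q$ satisfy a nontrivial relation $\sum_aw_a\bar v_a=0$. Then $w^TBw\le0$, a contradiction.
\end{proof}

Theorem~\ref{thm:turan} also applies to generative models of the kind studied in \cite{SSSG}. Suppose a model in \eqref{eq:one} has dimension $o(\log n)$ and assigns edge probabilities $f(M_{ij})$, where $f$ is nondecreasing and the expected number of edges is $O(n)$. The pairs with probability at least $n^{-1+2\gamma}$ number $O(n^{2-2\gamma})$, and they are the pairs predicted by the same model with a shifted threshold. So however the model is fitted to $G(n,d/n)$, with $d$ large in terms of $\varepsilon$, it gives probability below $n^{-1+2\gamma}$ to all but an $\varepsilon$ fraction of the true edges.

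\section{Open Problems}\label{sec:open}

We have located the threshold for constant dimension only up to a constant factor. Is it asymptotic to the chromatic number $d/(2\log d)$, as the Tur\'an law suggests? Below the threshold, our lower bound on the coefficient of $\log n$ decreases with $q$, while our upper bound does not. It is possible that the dimension stays near $d\log n$ throughout this range. For graphs of maximum degree $\Delta$, Theorem~\ref{thm:old} and Lemma~\ref{lem:color} give constant dimension with index $\Delta+1$, and we do not know whether index $\Omega(\Delta)$ is ever necessary. Finally, our constants are too weak to give numerical predictions for the networks studied in \cite{CMST}. It would be informative to repeat those experiments with a cap on $\rank(X-Y)$ and see where exact reconstruction begins to fail.

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{thm:main}]
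We use three properties that $G\sim G(n,d/n)$ has with high probability when $d$ is large.
\begin{itemize}
\item Its chromatic number is at most $d/\log d$ \cite{Luc}.
\item Any two nodes have at most two common neighbors, since the expected number of copies of $K_{2,3}$ is $O(1/n)$.
\item It can be oriented with out-degrees at most $a=\lceil7d\rceil$.
\end{itemize}
For the last property, put $t=\lceil3d\rceil$. The probability that some $s$ nodes span at least $ts$ edges is at most
\[
\Big(\frac{en}s\Big)^s\Big(\frac{esd}{2tn}\Big)^{ts}\le\big(e\,2^{-t}(s/n)^{t-1}\big)^s ,
\]
and the sum over $s\ge1$ is $o(1)$. So the degeneracy is less than $2t\le a$.

\emph{Part (a).} Let $A$ be the adjacency matrix and $J$ the all-ones matrix. The matrix $2A-J+nI$ is PSD and has the correct off-diagonal signs, so $k_0(G)\le n$. In an exact embedding of index zero, an independent set gives vectors with pairwise negative inner products. There are at most $k+1$ such vectors in $\R^k$, and $G$ has an independent set of size at least $n\log d/d$.

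\emph{Upper bound in (b).} We follow the random projection method of \cite{FM}. Put
\[
w_i=e_i+a^{-1/2}\sum_{i\to l}e_l\in\R^n ,
\]
so that $\norm{w_i}^2\le2$. Adjacent nodes have $\ip{w_i}{w_j}\ge a^{-1/2}$. Distinct non-adjacent nodes have $\ip{w_i}{w_j}\le2/a\le\frac12a^{-1/2}$. The Johnson--Lindenstrauss lemma gives vectors $u_i$ in dimension $O(a\log n)$ that preserve all these inner products with additive error less than $\frac14a^{-1/2}$. Taking every $v_i$ to be the scalar $(\frac34a^{-1/2})^{1/2}$ gives an exact embedding of index one.

\emph{Part (c).} By \eqref{eq:arb}, the sign-rank of $G$ is $O(d^2)$. Apply Lemma~\ref{lem:color} to a coloring with at most $d/\log d$ colors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:networks}]
Padding the index up to a fixed $q\ge1$ adds $O(1)$ dimensions. So in both lower bounds it is enough to rule out index exactly $q$ and dimension at most $\frac14\log n$.

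(i) An exact embedding of $G'$ is $\frac12$-sparse and misses no edge of $G$. Apply Theorem~\ref{thm:robust} with $\gamma=1/2$.

(ii) Every node has at most $m$ earlier neighbors. So the graph is $(m+1)$-colorable and has an orientation with out-degrees at most $m$. The upper bound follows from \eqref{eq:arb} and Lemma~\ref{lem:color}.

For the lower bound, recall how the graph is built. Given the past, the $l$th edge of node $t$ goes to a node $s<t$ with probability
\[
\frac{\deg(s)}{2((t-1)m+l)-1}\ \ge\ \frac{m}{2mn}=\frac1{2n},
\]
where degrees are counted in the multigraph. We can therefore generate the graph from independent \emph{proposals} $\xi_{t,l}$. Each proposal equals any given $s<t$ with probability $1/(2n)$ and is void otherwise. A non-void proposal is used as the endpoint. After a void proposal, the endpoint is drawn from the remaining probability mass.

Extend the proposals independently to all $l\ge1$, and let the $\Pi_t$ be independent Poisson variables of mean $m/2$. Join each $t$ to the nodes appearing among its first $\Pi_t$ proposals. By Poisson splitting, the result has distribution $G(n,1-e^{-m/(4n)})$. For large $n$ it can be thinned to $G\sim G(n,d/n)$ with $d=m/5$.

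At most $\sum_t\psi(\Pi_t-m)$ edges of $G$ are absent from the preferential attachment graph. Since $\psi(x-m)\le(x-m/2)^2/(2m)$, each summand has mean at most $1/4$. By the law of large numbers, the sum is at most $n$ with high probability.

An exact embedding of the preferential attachment graph is thus $\frac12$-sparse and misses at most $n$ edges of $G$. If its index were $q\le c_1d/\log d$ and its dimension at most $\frac14\log n$, Theorem~\ref{thm:robust} would force it to miss at least $c_1dn/q\ge n\log d>n$ edges, a contradiction.
\end{proof}

\end{document}
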